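# Large Electorates Do Not Protect Nontrivial Voting Rules from Frugal Bribery under Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frugal briber may change only the votes of voters who prefer her candidate to the current winner. We ask whether some voting rule can stop her in almost every election, when the $n$ votes over $m\ge3$ candidates are independent and uniformly random and she may choose her candidate.

Suppose that a rule differs on at least an $\varepsilon$ fraction of profiles from every rule that depends on one voter or elects at most two candidates. We give one randomized polynomial time algorithm that uses the rule as a black box and finds a frugal bribery with probability at least $(\varepsilon/m)^K$, where $K$ is an absolute constant. This is a quantitative Gibbard–Satterthwaite theorem for coalitions that does not depend on the number of voters and assumes no symmetry. With a budget of $k$ votes the bound is multiplied by $\min\{1,k/\sqrt n\}$, which is the optimal order for fixed $m$ and small fixed $\varepsilon$.

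For anonymous rules with $m$ large and $n\ge(\ln m)^6$ we prove more about existence. Outside an event of probability $(\ln m)^{-1/7}$, every election that admits no frugal bribery is won by one of $m^{o(1)}$ candidates fixed in advance.

## 1 Introduction

An election collects a ranking of the candidates from each voter and applies a voting rule to obtain a winner. An outside agent who wants a different winner may try to have some rankings changed. Faliszewski, Hemaspaandra and Hemaspaandra [6] began the computational study of this problem under the name *bribery*.

Dey, Misra and Narahari [4] singled out a briber who needs no money. She approaches only the *vulnerable* voters, those who prefer her candidate to the current winner, and the improved outcome is their reward. They showed that deciding whether such a *frugal* briber can succeed is NP-complete for the Borda rule, and for most common rules when voters are weighted.

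### 1.1 Motivation

Worst-case hardness leaves the designer's main question open. Is there a rule under which the frugal briber fails in almost every large election, either because no bribery exists or because she cannot find one?

Against a single strategic voter, a large electorate does give such protection. Under plurality with random votes and a fixed set of candidates, one voter can change the outcome with probability $O(1/\sqrt n)$. Lower bounds on the probability of individual manipulation must therefore vanish as $n$ grows.

Against a frugal briber, rules differ widely. With three candidates and many random voters, Borda almost always admits a frugal bribery [13], while STV admits one with probability about $0.169$ [14]. Better rules than STV exist [11]. One might hope to push the probability to zero with districts, unequal voters, or a rule designed to be hard to invert. We show that this is impossible.

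### 1.2 Contributions

Votes are independent and uniformly random throughout, and the briber chooses her candidate after seeing them. A rule is *trivial* if it depends on at most one voter or takes at most two values.

#### Our Results for Arbitrary Voting Rules

- Under every rule that is $\varepsilon$-far from trivial, a polynomial time briber succeeds with probability at least $(\varepsilon/m)^K$, however many voters there are [Theorem 1].
- With a budget of $k$ votes, she succeeds with probability at least $(\varepsilon/m)^K\min\{1,k/\sqrt n\}$. The dependence on $k$ and $n$ is optimal [Observation 1].

#### Our Results for Anonymous Voting Rules

The bound above weakens as $m$ grows. Our second result describes the elections that resist bribery when $m$ is large. Call a candidate a *front-runner* if she wins with probability greater than $\exp(-(\ln m)^{0.99})$. There are only $m^{o(1)}$ front-runners.

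- For every anonymous rule with $m$ large and $n\ge(\ln m)^6$, almost every election is won by a front-runner or admits a frugal bribery [Theorem 2]. This result is existential and has no budget.
- No symmetry among candidates is needed. So the result also holds for any rule that treats $(\ln m)^6$ random voters interchangeably, with all other votes fixed arbitrarily [Corollary 1].

| Voting rules | Budget | Probability of a frugal bribery | Found efficiently |
|---|---|---|---|
| $\varepsilon$-far from trivial | $k\ge\sqrt n$ | $\ge(\varepsilon/m)^K$ | yes |
| $\varepsilon$-far from trivial | $k\le\sqrt n$ | $\ge(\varepsilon/m)^K\,k/\sqrt n$ | yes |
| Anonymous, no front-runner, $m$ large, $n\ge(\ln m)^6$ | unlimited | $\ge1-(\ln m)^{-1/7}$ | open |

*Table 1: Summary of results under impartial culture.*

### 1.3 Related Work

Friedgut, Kalai, Keller and Nisan [7] proved a quantitative form of the Gibbard–Satterthwaite theorem [8, 20] for three candidates. Isaksson, Kindler and Mossel [10] treated neutral rules with more candidates. The closest result to Theorem 1 is that of Mossel and Rácz [18]. They show that a rule $\varepsilon$-far from every strategyproof rule is manipulable by one voter with probability at least $\varepsilon^{15}/(10^{39}n^{67}m^{166})$. All these bounds vanish with $n$. Bounds independent of $n$ were known for Arrow's theorem, by Mossel [16] and Keller [12].

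A profile admits a frugal bribery exactly when it is *coalitionally manipulable* in the sense of Kim and Roush [13]. De Panafieu, Durand and Perarnau [3] computed the limiting probability of this event for STV, and showed that it tends to one with $m$. They asked whether STV minimizes it, and Karabekyan and Karpov [11] showed that it does not. The scale $\sqrt n$ for coalitions is known for generalized scoring rules and many common rules [17, 21]. These works concern particular rules or structured families.

Several ideas in Section 3 are borrowed:

- Conditioning on all comparisons between two candidates, using Harris's inequality [9], and reducing to Arrow's theorem come from [7].
- Reverse hypercontractivity [1] was brought to social choice in [16].
- Moving candidates to the top of a vote is classical [19].
- Biasing one coordinate at a time by conditional expectations is in the spirit of Marton's coupling [15] and of tampering attacks [5].

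The new step turns a failure of monotonicity that is spread thinly over many voters into one coalition, which the briber can locate from the sincere profile.

**Organization.** Section 2 gives definitions. Sections 3 and 4 treat arbitrary and anonymous rules, and can be read independently. Section 5 lists open problems.

## 2 Preliminaries

Let $\mathcal C$ be a set of $m\ge3$ candidates. A *vote* is a linear order on $\mathcal C$, and a *profile* is a list of $n$ votes. A *voting rule* $r$ maps each profile to one candidate, so tie-breaking is part of the rule. The rule is *anonymous* if it depends only on the multiset of votes.

Under *impartial culture* the votes are independent and uniform. We often generate a vote by drawing utilities $\omega\in[0,1]^{\mathcal C}$ uniformly and sorting them in decreasing order. A *vote from* $A\subseteq[0,1]^{\mathcal C}$ has utilities uniform in $A$. A rule is *$\varepsilon$-far from trivial* if it disagrees with every trivial rule with probability at least $\varepsilon$.

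We use the Chernoff bound and the following standard facts [2].

- Relative entropy satisfies the chain rule and $\mathrm{KL}\le\chi^2$. For every event $A$,
$$|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad \big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\le\sqrt{\mathrm{KL}(P\|Q)}.\tag{1}$$
- (McDiarmid.) If a function of $j$ independent variables changes by at most $1$ with each variable, it deviates from its mean by $u$ or more with probability at most $2e^{-2u^2/j}$.
- For a nonnegative function $G$ of independent variables, $\operatorname{Ent}G=\mathbb E[G\ln(G/\mathbb EG)]$ is at most the sum of its expected entropies in the single variables.

We also use the quantitative Arrow theorem. A *constitution* picks a winner from each pair of candidates, using only the voters' comparisons of that pair.

**Proposition 1** (Keller [12]; for the classification see [16, Theorem 1.2]). *There is an absolute $c_0>0$ with the following property. Let $0<\delta<1$, and suppose that a constitution on three candidates is cyclic with probability at most $c_0\delta^3$ under impartial culture. Then, with probability at least $1-\delta$, it agrees with a fixed constitution that copies one voter, reverses one voter, or always puts the same candidate first or always last.*

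### 2.1 Problem Definition

**Definition 1** ([4]). A vote in a profile $x$ is *$p$-vulnerable* if it ranks $p$ above $r(x)$. A *frugal bribery of size $j$* at $x$ is a profile $x'$ with $p=r(x')\ne r(x)$ that differs from $x$ in $j$ votes, all of them $p$-vulnerable in $x$. A profile is *immune* if it admits no frugal bribery.

> **Frugal-bribery-search**
> **Input:** A profile $x$, a budget $k$, and oracle access to $r$.
> **Task:** Find a frugal bribery of size at most $k$ at $x$.

A solution exists exactly when Uniform-frugal-\$bribery [4], with unit prices and budget $k$, has answer Yes for some candidate other than the winner. The case $k=n$ corresponds in the same way to Frugal-bribery.

## 3 Results for Arbitrary Voting Rules

**Theorem 1.** *There are an absolute constant $K$ and a randomized algorithm with the following property. Let $m\ge3$, $1\le k\le n$ and $0<\varepsilon<1$, and let $r$ be $\varepsilon$-far from trivial. Given $\varepsilon$, the budget $k$ and a profile drawn from impartial culture, the algorithm runs in time $\mathrm{poly}(n,m,1/\varepsilon)$. It solves Frugal-bribery-search with probability at least*
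$$(\varepsilon/m)^K\min\{1,k/\sqrt n\}.$$

The probability is over the profile and the algorithm's coins.

We first outline the proof. We define a number $V$ that adds up, over all voters, how much a candidate can be hurt by a change that lets nobody overtake her. If $V$ were tiny, the rule would be nearly trivial (Lemmas 1–3). Since $V$ is not tiny, at most $k$ such changes can unseat a winner while barely altering the distribution of the profile (Lemma 4). These changes yield a short sequence of profiles, one of which admits a frugal bribery (Lemma 5). Finally, the briber builds this sequence around her input.

Fix distinct candidates $a,b$ and a random profile $X$. Let $s$ record which of $a,b$ each voter prefers. Given $s$, the votes are independent, and we write $\mu_i$ for the law of vote $i$. Suppose voter $i$ prefers $h$ to $l$, where $\{h,l\}=\{a,b\}$. We generate her vote from a uniform $z\in[0,1]^{\mathcal C}$ by
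$$\omega_l=1-\sqrt{1-z_l},\qquad \omega_h=\omega_l+(1-\omega_l)z_h,\qquad \omega_c=1-z_c\quad(c\ne a,b).$$

A *random move* redraws one uniformly chosen coordinate of $z$. It gives a symmetric pair of votes $(\sigma,\sigma')$, each with law $\mu_i$. The move is *upward* if the coordinate increases. In an upward move, every candidate below $a$ stays below $a$, and every candidate below $b$ stays below $b$.

For a function $\varphi$ of one vote, put
$$v(\varphi)=\mathbb E\big[\mathbf 1_{\rm upward}\,(\varphi(\sigma)-\varphi(\sigma'))_+^2\big]\le4\operatorname{Var}\varphi .$$
For a profile $y$ consistent with $s$, put
$$\varphi_i^a(\sigma)=\Pr[r(X)=a\mid s,\ X_{<i}=y_{<i},\ X_i=\sigma],\qquad \Psi(y)=\sum_i v(\varphi_i^a).$$
Let $V(a,b)=\mathbb E\Psi(X)$ and $V=\max_{a\ne b}V(a,b)$.

**Lemma 1.** *Let $q_a=\Pr[r(X)=a\mid s]$, and define $q_b$ likewise. Then $\mathbb E[q_aq_b]\le\sqrt{mV}$.*

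*Proof.* Let $\varphi,\psi$ be functions of one vote, and order the coordinates of $z$. Let $z'$ be $z$ with coordinate $j$ redrawn, and put $\Delta_j\varphi=\mathbb E[\varphi(z')-\varphi(z)\mid z_{\le j},z'_j]$. Orthogonality of martingale differences gives
$$\operatorname{Cov}(\varphi,\psi)=\sum_j\mathbb E[\Delta_j\varphi\,\Delta_j\psi;\ z_j'>z_j].$$
By Jensen's inequality, $\sum_j\mathbb E[(\Delta_j\varphi)_-^2;\,z'_j>z_j]\le m\,v(\varphi)$. Using $\alpha\beta\ge-\alpha_-|\beta|-|\alpha|\beta_-$ and Cauchy–Schwarz, we get
$$\operatorname{Cov}(\varphi,\psi)\ge-\sqrt{m\,v(\varphi)\operatorname{Var}\psi}-\sqrt{m\,v(\psi)\operatorname{Var}\varphi}.$$

Given $s$, the indicators of $r(X)=a$ and $r(X)=b$ have covariance $-q_aq_b$. Revealing the votes in order therefore gives
$$-\mathbb E[q_aq_b]=\sum_i\mathbb E\operatorname{Cov}_{\mu_i}(\varphi_i^a,\varphi_i^b).$$
In the same way $\sum_i\mathbb E\operatorname{Var}\varphi^a_i\le1/4$, and likewise for $b$. Another application of Cauchy–Schwarz completes the proof. ∎

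The next lemma is a reverse hypercontractive inequality whose exponent does not depend on $m$.

**Lemma 2.** *There is an absolute $\kappa>0$ with the following property. Let $T$ be a set of three candidates and let $a\in T$. Suppose the event $A$ depends only on how the voters order $T$, and the event $A'$ only on how they compare $a$ with candidates outside $T$. Then*
$$\Pr[A\cap A']\ge(\Pr[A]\Pr[A'])^{1/\kappa}.$$

*Proof.* For one voter, let $O$ be her order on $T$, and let $U$ consist of $\omega_a$ and her utilities outside $T$. It suffices to prove
$$\mathbb E[\varphi(O)\psi(U)]\ge\|\varphi\|_\kappa\|\psi\|_\kappa\qquad(\varphi,\psi\ge0),$$
because this inequality can be applied to the voters one after another.

Normalize $\mathbb E\varphi=1$ and put $\bar\varphi=\mathbb E[\varphi(O)\mid U]$, which is a function of $\omega_a$. By the reverse Hölder inequality, it is enough to find $\kappa$ such that
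$$\|\bar\varphi\|_{-\kappa/(1-\kappa)}\ge\|\varphi\|_\kappa .\tag{2}$$
This statement does not involve $m$, and it persists when $\kappa$ decreases.

Given $\omega_a=u$, each of the six orders has probability at least $\min(u,1-u)^2/2$. Hence $\bar\varphi\ge3\min(u,1-u)^2$, and $\operatorname{Var}\bar\varphi\le(1-c)\operatorname{Var}\varphi$ for an absolute $c>0$.

For $f$ near $1$ with mean $1$, we have $\ln\|f\|_p=\frac{p-1}2\operatorname{Var}f+O(\|f-1\|_\infty^3)$. So (2) holds for some $\kappa_0>0$ and all $\varphi$ in an open neighborhood of the constant $1$.

The remaining $\varphi$ form a compact set. For each of them, as $\kappa\to0$, the two sides of (2) tend to $e^{\mathbb E\ln\bar\varphi}$ and $e^{\mathbb E\ln\varphi}$. The first is strictly larger by Jensen's inequality. For $\kappa<1/4$ both sides are continuous in $\varphi$, by dominated convergence. Compactness gives a common $\kappa$. ∎

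**Lemma 3.** *If $r$ is $\varepsilon$-far from trivial, then $V\ge V_0:=(\varepsilon/m)^{K_0}$ for an absolute constant $K_0$.*

*Proof.* Define a constitution by letting $a$ beat $b$ when $q_a>q_b$, with ties broken by a fixed order. The probability that $r(X)$ is the loser of the pair $\{a,b\}$ is $\mathbb E\min(q_a,q_b)\le(mV)^{1/4}$, by Lemma 1. So $r(X)$ beats every other candidate except with probability at most $\gamma=m^2(mV)^{1/4}$.

Put $\delta=\varepsilon/(4m)$. It suffices to rule out that both
$$\gamma\le\delta\qquad\text{and}\qquad\gamma^\kappa/\delta\le c_0(\delta/m)^3 .$$
Suppose both hold. Let $H$ be the set of candidates who win with probability at least $2\delta$. Then $\Pr[r(X)\notin H]\le\varepsilon/2$, so $|H|\ge3$. Each member of $H$ beats everybody with probability at least $\delta$.

Take a triple $T\subseteq H$ and $a\in T$. If $T$ is cyclic and $a$ beats everyone outside $T$, then no candidate beats everybody. By Lemma 2, $T$ is therefore cyclic with probability at most $\gamma^\kappa/\delta$.

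Apply Proposition 1. Both outcomes of each pair in $T$ have probability at least $\delta$, which excludes a candidate who is always first or always last. So on $T$ the constitution copies or reverses one voter, except with probability $\delta/m$.

Two triples that share a pair must use the same voter and orientation, since different choices disagree on that pair with probability at least $1/2$. Thus all triples in $H$ use the same voter and orientation. It follows that $r(X)$ is that voter's first choice in $H$, or her last choice in the reversed case, except with probability at most $\varepsilon/2+\delta+m\delta/2<\varepsilon$. This is a contradiction. ∎

Fix $a,b$ with $V(a,b)\ge V_0$, and set
$$\rho=10^{-6}V_0\min\{m^{-4},k/\sqrt n\},\qquad S=\lceil1600\,n/V_0^2\rceil.$$
The following *marking process* draws $s$ uniformly and builds two profiles $X,Y$. Here $\varphi_i$ denotes $\varphi_i^a$ computed from $Y_{<i}$. For $i=1,\dots,n$:

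1. Draw a random move $(\sigma_i,\sigma_i')$, and let $D_i=\varphi_i(\sigma_i)-\varphi_i(\sigma_i')$.
2. Estimate $D_i$ by an average $\hat D_i\in[-1,1]$ over $S$ independent random completions of the profile consistent with $s$.
3. Put $g_i=(\hat D_i)_+$ if the move is upward and fewer than $k$ voters are marked. Otherwise put $g_i=0$.
4. Mark voter $i$ with probability $\rho g_i$.
5. Put $X_i=\sigma_i$. Put $Y_i=\sigma_i'$ if $i$ is marked, and $Y_i=\sigma_i$ otherwise.

The profile $X$ is uniform. Write $\mathbb E_i$ for expectation given $s$ and the first $i-1$ rounds. Define
$$\alpha_i(u)=\rho\,\mathbb E_i[g_i\mid\sigma_i=u],\qquad \alpha_i'(u)=\rho\,\mathbb E_i[g_i\mid\sigma'_i=u].$$
Both have second moment at most $\rho^2\mathbb E_ig_i^2$ under $\mu_i$.

**Lemma 4.** *We have $\sum_i\mathbb Eg_i^2\le17$ and $\Pr[r(X)=a,\ r(Y)\ne a]\ge\rho V_0/2$.*

*Proof.* Let $w_i=\operatorname{Var}_{\mu_i}\varphi_i$. Then $\mathbb E_iD_i^2\le4w_i$ and $\mathbb E_ig_i^2\le4w_i+1/S$.

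Put $M_0=q_a$ and $M_i=\varphi_i(Y_i)$, so that $M_n$ indicates $r(Y)=a$. Since $M_{i-1}$ is the $\mu_i$-mean of $\varphi_i$,
$$\mathbb E_i[M_i-M_{i-1}]=-\rho\,\mathbb E_i[g_iD_i].\tag{3}$$
The conditional law of $Y_i$ is at least $(1-\rho)\mu_i$. Hence
$$\mathbb E_i[M_i^2-M_{i-1}^2]\ge(1-\rho)w_i-2\rho(4w_i+1/S).$$
Summing gives $\sum_i\mathbb Ew_i\le4$, and the first claim follows.

In a round that starts with fewer than $k$ marks, $\mathbb E_i[g_iD_i]\ge v(\varphi_i)-\sqrt{4w_i/S}$. The error terms have total expectation at most $4\sqrt{n/S}\le V_0/10$. Summing (3), we obtain
$$\frac{\Pr[r(X)=a]-\Pr[r(Y)=a]}{\rho}\ge\mathbb E\min(\Psi(Y),2)-2\Pr[k\text{ voters are marked}]-\frac{V_0}{10}.\tag{4}$$
By Markov's inequality, $k$ voters are marked with probability at most $\rho\sqrt{17n}/k$.

The conditional density of $Y_i$ with respect to $\mu_i$ is $1-\alpha_i+\alpha_i'$. So the relative entropy of $Y$ from the uniform law is at most $2\rho^2\sum_i\mathbb Eg_i^2\le34\rho^2$. By (1), replacing $Y$ with $X$ in the first term on the right of (4) costs at most $10\rho$.

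Along a uniform profile, the terms of $\Psi$ from index $i$ onward have conditional expected sum at most $4\cdot\frac14=1$, given $s$ and $X_{<i}$. Expanding the square gives $\mathbb E\Psi(X)^2\le2\mathbb E\Psi(X)$. Since $\min(\Psi,2)\ge\Psi-\Psi^2/8$, we have $\mathbb E\min(\Psi(X),2)\ge3V_0/4$. By the choice of $\rho$, the right side of (4) is at least $V_0/2$. ∎

Now let $T$ be a triple containing $a$ and $b$. Give each marked voter four ballots, $\sigma_i,\tau_i,\tau_i',\sigma_i'$. The ballot $\tau_i$ puts $T$ on top, ordered as in $\sigma_i$. The ballot $\tau'_i$ puts $T$ on top, ordered as in $\sigma_i'$. In both, the other candidates follow in fresh uniformly random order.

Split the marked voters into 36 groups, some possibly empty, according to the orders that $\sigma_i$ and $\sigma_i'$ induce on $T$. Starting from $X$, switch the groups one at a time from their first ballots to their second. Then switch them to their third ballots, and then to their fourth. This gives profiles $W^0=X,W^1,\dots,W^{108}=Y$.

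**Lemma 5.** *If $r(X)=a$ and $r(Y)\in T\setminus\{a\}$, then some profile in this sequence has a neighbor in the sequence that is a frugal bribery at it, of size at most $k$.*

*Proof.* Consider a switch of one group from a profile $W$ to a profile $W'$ in which the group puts $T$ on top. Suppose that $d=r(W)\in T$. Suppose also that every member of $T$ whom the group ranks above $d$ in $W'$ is ranked above $d$ by the group in $W$.

Assume that $d'=r(W')$ differs from $d$. If the group ranks $d'$ above $d$ in $W'$, then it does so in $W$, and $W'$ is a frugal bribery at $W$. Otherwise the whole group prefers $d$ to $d'$ in $W'$, and $W$ is a frugal bribery at $W'$.

Suppose the sequence contains no bribery. Walking from $W^0$ to $W^{72}$ with $d=a$ shows that $r(W^{72})=a$. Here we use that the marked moves are upward. Walking from $W^{108}$ back to $W^{72}$ with $d=r(Y)$ shows that $r(W^{72})\ne a$. This is a contradiction. ∎

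*Proof of Theorem 1.* By Lemmas 4 and 5, there are a triple $T$ and an index $\ell$ such that a neighbor of $W^\ell$ is a frugal bribery at $W^\ell$ with probability at least
$$p_0=\rho V_0/(432m).$$
The briber receives a uniform profile $Z$. She imitates the marking process in such a way that $W^\ell=Z$. All four ballots of a voter agree on $a$ versus $b$, so she reads $s$ from $Z$.

Let $\lambda=m(m-1)(m-2)/2$. Under $\mu_i$, the triple $T$ is on top in a given order consistent with $s$ with probability $1/\lambda$. In round $i$ she picks one of three guesses uniformly:

- *$Z_i$ is the first ballot.* She draws a random move conditioned on $\sigma_i=Z_i$.
- *$Z_i$ is the fourth ballot.* She draws a random move conditioned on $\sigma_i'=Z_i$.
- *$Z_i$ is the second or third ballot.* She draws an unconditioned random move.

The guess is *consistent* if the group determined by the move uses a ballot of the guessed kind in $W^\ell$. For the last guess, $Z_i$ must also have $T$ on top in the order that this ballot requires.

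After a consistent guess she computes $g_i$ as before. She marks $i$ with probability $3\rho g_i$ for the first two guesses, and $3\lambda\rho g_i$ for the last. She then draws the remaining ballots of a marked voter. An unmarked voter keeps $Z_i$ in every profile.

We compare this with the marking process. The *record* of a round is the vote of an unmarked voter, or the four ballots of a marked one. The records determine the sequence $W^0,\dots,W^{108}$. Given $s$ and the earlier records, every marked record has the same probability in both processes, by construction.

Let $\beta_i(u)\mu_i(u)$ be the conditional probability that $i$ is marked and casts $u$ in $W^\ell$. The unmarked record $u$ has probability $(1-\alpha_i(u))\mu_i(u)$ in the marking process, and $(1-\beta_i(u))\mu_i(u)$ for the briber.

We have $\beta_i\le\alpha_i+\alpha_i'+\beta_i^{\rm top}$, where the last term comes from second and third ballots. That term is at most $\lambda\rho\,\mathbb E_ig_i$ and has mean at most $\rho\,\mathbb E_ig_i$. Therefore $\beta_i\le1/2$, and the second moment of $\beta_i$ is at most $3(2+\lambda)\rho^2\mathbb E_ig_i^2$. The $\chi^2$-divergence in round $i$ is
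$$\mathbb E_{\mu_i}\frac{(\alpha_i-\beta_i)^2}{1-\beta_i}\le(14+6\lambda)\rho^2\,\mathbb E_ig_i^2\le4m^3\rho^2\,\mathbb E_ig_i^2 .$$
By Lemma 4, the relative entropy of the marking process from the briber's process is at most $68m^3\rho^2\le p_0/4$. The second inequality in (1) shows that the briber succeeds with probability at least $p_0/4$. This has the claimed form.

She does not know $a,b,T,\ell$, so she tries all $O(m^3)$ choices and checks each proposed bribery directly. Each trial evaluates $r$ at $O(nS)$ profiles. Sampling the real numbers to polynomially many bits changes the success probability negligibly. ∎

**Observation 1.** *For fixed $m$ and small fixed $\varepsilon$, the factor $\min\{1,k/\sqrt n\}$ in Theorem 1 has the optimal order.*

*Proof.* Plurality with lexicographic tie-breaking stays far from trivial as $n$ grows. Changing $k$ votes can alter its winner only if two scores differ by at most $2k$. This has probability $O_m(k/\sqrt n)$. ∎

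## 4 Results for Anonymous Voting Rules

**Theorem 2.** *There is an absolute $m_0$ such that the following holds for all $m\ge m_0$ and $n\ge(\ln m)^6$. Under impartial culture and any anonymous rule, the probability that the profile is immune and its winner is not a front-runner is at most $(\ln m)^{-1/7}$.*

The proof has three steps. First, most immune profiles remain protected after $t$ random votes are removed (Lemma 7). Second, if the theorem failed, a random profile would on average be close to such protected profiles for many different winners (Lemma 8). Third, the number of these winners would then exceed $m$ at a slightly larger distance (Lemmas 9 and 10).

Throughout, $m$ is large, $\Lambda=\ln m$, and constants in $O(\cdot)$ are absolute. We work with multisets of votes and write $y+I$ and $y\setminus x$ for sum and difference. We write $X_j$ for $j$ random votes, and $y|_{ab}$ for the votes in $y$ that prefer $a$ to $b$. Put $t=\lceil\sqrt n\,\Lambda^{-0.72}\rceil$.

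**Definition 2.** Candidate $a$ *blocks* $b$ in $y$ if no multiset of $n$ votes containing $y|_{ab}$ elects $b$. Let $\mathcal D_a$ be the family of multisets, of any size, in which $a$ blocks every other candidate. Let $p_a(j)=\Pr[X_j\in\mathcal D_a]$.

**Observation 2.** *The family $\mathcal D_a$ is closed under adding votes. Its members of size $n$ are exactly the immune profiles won by $a$. If $x\in\mathcal D_a$, $x'\in\mathcal D_b$ and $a\neq b$, then*
$$|x|+\big|x'|_{ba}\setminus x\big|>n .$$

*Proof.* The first two claims follow from the definitions and anonymity. If the third failed, some multiset of $n$ votes would contain both $x$ and $x'|_{ba}$. It would elect $a$ because of $x$, and could not elect $a$ because of $x'$. ∎

A few biased votes are hard to detect, even on rare events.

**Lemma 6.** *Let $A\subseteq[0,1]^{\mathcal C}$ have measure at least $\eta/2$, and let $I$ consist of $s$ independent votes from $A$. Suppose that $j-s\ge n/2$ and $\xi:=20s\sqrt{\Lambda/(\eta n)}\le1$. Then every $h$ with values in $[0,1]$ satisfies*
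$$|\mathbb Eh(X_{j-s}+I)-\mathbb Eh(X_j)|\le\xi\,(\mathbb Eh(X_j)+m^{-2}).$$

*Proof.* Let $P_i$ be the law of $j$ utility vectors of which $i$, in uniformly random positions, are drawn from $A$. Suppose $J$ of the vectors lie in $A$. Then the density of $P_{i+1}$ with respect to $P_i$ is $Z=(J-i)/((j-i)|A|)$.

Under $P_i$, this is a binomial variable divided by its mean, and the mean is at least $\eta n/4$. Put $\theta=\xi/(2s)$. The Chernoff bound and Cauchy–Schwarz give $\mathbb E[|Z-1|;\,|Z-1|>\theta]\le\theta m^{-2}$. So each of the $s$ steps multiplies $\mathbb Eh+m^{-2}$ by a factor in $[1-\theta,1+\theta]$. ∎

**Lemma 7.** $\sum_a\big(p_a(n)-p_a(n-t)\big)=O\big((t^2\Lambda/n)^{1/3}\big)$.

*Proof.* For $0\le u<t$, put $s=\max(1,\lceil u/3\rceil)$ and $\eta=(s^2\Lambda/n)^{1/3}$, so that $\xi=20\eta$ in Lemma 6. We show that
$$\sum_a\big(p_a(n-u)-p_a(n-u-s)\big)=O(\eta).\tag{5}$$
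Iterating $u\mapsto u+s$ until $u\ge t$ then gives a geometric series and proves the lemma. Let $Y=X_{n-u-s}$ and $A_a=\{\omega:\omega_a\le\eta\}$.

*The case $u=0$.* Let $v_a$ be a vote from $A_a$. By Lemma 6, it suffices to bound $\sum_a\Pr[Y\notin\mathcal D_a,\ Y+v_a\in\mathcal D_a]$.

Fix $Y$, and let $O$ be the set of outcomes that one more vote can produce. The event for $a$ requires $a\in O$. By immunity, $v_a$ must prefer $a$ to the rest of $O$. It must also prefer $a$ to each candidate whom $a$ does not block in $Y$, and there is at least one. So the sum is at most $|O|\min(\eta,\eta^{|O|-1})\le2\eta$.

*The case $u\ge1$.* Let $c_a(y)$ be the least number of votes whose addition puts $y$ in $\mathcal D_a$. By Observation 2, $c_a(Y)+c_b(Y)>u+s\ge4s-2$ for $a\ne b$. Hence the numbers $e_a=\Pr[c_a(Y)<2s]$ sum to at most $1$.

Fix $a$, and put $h=(1-c_a/s)_+$ and $X=X_{n-u}$. Then $h=1$ on $\mathcal D_a$, and replacing one vote changes $h$ by at most $1/s$. If $c_a(Y)\ge2s$, then $h$ vanishes on $Y$ plus any $s$ votes. In particular, $\mathbb Eh(X)\le e_a$.

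Order the candidates. For $y\notin\mathcal D_a$, let $z(y)$ be the first candidate other than $a$ whom $a$ does not block. Let $I$ consist of $s$ votes from $A_a$. Obtain $I_z$ by redrawing, from $A_a\cap\{\omega_z>\omega_a\}$, each vote of $I$ that prefers $a$ to $z$. On average $s\eta/2$ votes are redrawn.

The key point is that $z(Y)=z$ implies $z(Y+I_z)=z$. Earlier candidates stay blocked, and no added vote prefers $a$ to $z$. Applying Lemma 6 for each $z$, and once more in the last line, gives
$$\begin{aligned}
\mathbb Eh(X)-p_a(n-u)&=\sum_z\mathbb E[h(X);\,z(X)=z]\\
&\ge\sum_z\mathbb E[h(Y+I_z);\,z(Y)=z]-O(\eta)(e_a+1/m)\\
&\ge\mathbb E[h(Y+I);\,Y\notin\mathcal D_a]-O(\eta)(e_a+1/m)\\
&\ge\mathbb Eh(X)-p_a(n-u-s)-O(\eta)(e_a+1/m).
\end{aligned}$$
Summing over $a$ proves (5). ∎

For the rest of the section, put
$$N=n-t,\qquad B=\lceil\sqrt n\,\Lambda^{-0.26}\rceil,\qquad \Delta=\sqrt n\,\Lambda^{-0.73},\qquad\eta=\Lambda^{-0.47}.$$
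Let $L$ be the set of candidates $a$ who are not front-runners and have $p_a(N)\ge m^{-2}$. For such a candidate, $p_a(N)\le\exp(-\Lambda^{0.99})$.

Let $a\in L$ and $|y|=N-B$. Suppose we are *offered* $B$ pairs of votes. We add one vote of our choice from each pair to $y$, and then replace as few votes as possible to reach $\mathcal D_a$. Let $d_a(y)$ be the least number of replacements, averaged over independent uniform offers. It changes by at most $1$ when one vote of $y$ is replaced.

**Lemma 8.** *For $a\in L$, we have $\Pr[d_a(X_{N-B})\le t/8]\ge\Lambda^{12}p_a(N)-m^{-3}$.*

*Proof.* Put $p=p_a(N)$, $R=t/20$ and $J=\lceil14\log_2\Lambda\rceil$. Draw votes $v_1,\dots,v_N,v_1',\dots,v_B'$. Let $\delta_j$ be the least number of replacements that takes $v_1,\dots,v_N$ into $\mathcal D_a$, when $v_i$ may be exchanged for $v_i'$ for free for $i\le j$.

We claim that $\Pr[\delta_B<R+1]\ge\Lambda^{12}p$. This suffices. Indeed, given $v_{B+1},\dots,v_N$, McDiarmid's inequality puts $\delta_B$ within $R$ of its mean, except with probability $2e^{-R^2/B}\le m^{-3}$.

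Suppose the claim fails. Let $F_j=(1-\delta_j/R)_+$ and $G_j=F_j^J$. Then $p\le\mathbb EG_j\le\Pr[G_j>0]<\Lambda^{12}p$. Jensen's inequality gives
$$\operatorname{Ent}G_j\ge(\Lambda^{0.99}-12\ln\Lambda)\,\mathbb EG_j.\tag{6}$$

View $F=F_{j-1}$ and $G=G_{j-1}$ as functions of a single vote, and let $G'$ be the value after redrawing that vote. There are two cases.

- If $\max F\ge1/2$, then $\max G\le(1+4J/R)\min G$. So
$$\operatorname{Ent}G\le\frac{\operatorname{Var}G}{\mathbb EG}\le\frac{2J}R\,\mathbb E|G-G'|\le8(J/R)^2\,\mathbb EG.$$
- If $0<\max F<1/2$, then $\delta_B<R+1$ for every value of the vote, and $\sqrt G$ varies by at most $o=J2^{-J/2}/R$. Then $\operatorname{Ent}G\le4o^2$. To see this, use $\operatorname{Ent}G\le\operatorname{Var}G/\mathbb EG$ when $\max G\le4\min G$, and $\operatorname{Ent}G\le\max G$ otherwise.

The function $G_{j-1}$ is symmetric in $v_j,\dots,v_N$. Also, $G_j$ is the larger of the values of $G_{j-1}$ at $v_j$ and at $v_j'$. So redrawing any of $v_j,\dots,v_N$ gives $\mathbb E|G-G'|=2(\mathbb EG_j-\mathbb EG_{j-1})$. There are at most $2B$ other variables. Subadditivity of entropy yields
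$$\operatorname{Ent}G_{j-1}\le\frac{4nJ}R(\mathbb EG_j-\mathbb EG_{j-1})+\frac{16BJ^2}{R^2}\mathbb EG_{j-1}+\frac{8nJ^2}{2^JR^2}\Lambda^{12}p.$$
Each of the last two terms is at most $\mathbb EG_{j-1}$.

Together with (6), this gives $\mathbb EG_j\ge(1+\theta)\mathbb EG_{j-1}$, where $\theta=\Lambda^{0.99}R/(8nJ)<1$. Since $\theta B\ge\Lambda^{0.01}/(160J)$, we obtain $\mathbb EG_B\ge2^{\theta B}p>\Lambda^{12}p$. This is a contradiction. ∎

For $a\neq b$, let
$$P_{ab}=\{\omega:(\omega_a-\omega_b)\bmod1<\eta\}.$$
This set has measure $\eta$, and the part of it that prefers $b$ to $a$ has measure $\eta^2/2$. The events $P_{ab}$ are independent as $b$ varies with $a$ fixed. They are also independent as $a$ varies with $b$ fixed.

**Lemma 9.** *Let $a,b\in L$ be distinct and let $|w|=N-3B$. Let $I$ consist of $2B$ votes from the complement of $P_{ab}$, and let $I'$ consist of $2B$ votes from $P_{ab}$. Then*
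$$\mathbb Ed_a(w+I)+\mathbb Ed_b(w+I')\ge t/2.$$

*Proof.* Let $O$ be the $2B$ votes offered for $b$, independent of $I'$. Couple $I$ with $O$ so that $I$ contains every vote of $O$ outside $P_{ab}$. Use independent offers for $a$. Let $x\in\mathcal D_a$ and $x'\in\mathcal D_b$ be the resulting multisets of size $N$, reached with $\delta$ and $\delta'$ replacements.

Let $U$ count the votes in $I'+O$ that come from $P_{ab}$ and prefer $b$ to $a$. Then $\big|x'|_{ba}\setminus x\big|\le\delta'+U+\delta$. The left side exceeds $t$ by Observation 2. Finally, $\mathbb EU\le2B\eta\le t/2$. ∎

Let $\nu_R$ be the number of $a\in L$ with $d_a(X_{N-B})\le R$.

**Lemma 10.** *If $R+2\Delta\le t/4$, then $\mathbb E[\nu_R(\nu_R-1)]\le\Lambda\,\mathbb E\nu_{R+4\Delta}^{3/2}+1$.*

*Proof.* Fix distinct $a,b\in L$, and put $P=P_{ab}$ and $N'=N-B$. Let $\beta$ be the mass function of $\mathrm{Bin}(N',\eta)$, let $k^*$ be its mode, and let $T=\lceil2\sqrt{n\Lambda}\rceil$. The window $|k-k^*|\le T$ has mass $1-O(m^{-7})$.

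Let $w$ consist of $k^*-T$ random votes from $P$ and $N'-k^*-T$ from its complement. For $k$ in the window, let $Y_k$ extend $w$ by $2T$ random votes so that exactly $k$ votes come from $P$. Put $D_a(k)=\mathbb E[d_a(Y_k)\mid w]$. Given $w$, McDiarmid's inequality gives $|d_a(Y_k)-D_a(k)|\le\Delta$ except with probability $O(m^{-7})$. The same holds for $b$.

Let $\psi$ equal $1$ up to $R+\Delta$, equal $0$ from $R+2\Delta$ on, and be linear in between. Put $g(k)=\psi(\max(D_a(k),D_b(k)))$. Then
$$\Pr[d_a(X_{N'})\le R,\ d_b(X_{N'})\le R]\le\mathbb E\sum_k\beta(k)g(k)+O(m^{-7}).\tag{7}$$

By Lemma 9, $D_a(k^*)+D_b(k^*+2B)\ge t/2$. So $g$ vanishes at $k^*$ or at $k^*+2B$. Bounding $g(k)$ by its increments from that zero gives
$$\sum_k\beta(k)g(k)\le O(\sqrt n)\sum_j\beta(j)\,|g(j+1)-g(j)|,\tag{8}$$
where $j$ and $j+1$ range over the window. Three facts justify the factor $O(\sqrt n)$:

- By log-concavity, the tail of $\beta$ from $j$ away from the mode is at most $\beta(j)/\beta(k^*)$.
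- For $k^*\le j\le k^*+2B$ we have $\beta(j)\ge\beta(k^*)/2$, because $B^2=o(\eta n)$.
- By Chebyshev's inequality, $1/\beta(k^*)=O(\sqrt n)$.

For a multiset $Z$ of size $N'-1$, define
$$\partial_{ab}d(Z)=\mathbb E[d(Z+v)\mid v\text{ from }P]-\mathbb E[d(Z+v)\mid v\text{ not from }P].$$
Let $A(Z)$ be the set of $c\in L$ with $d_c(Z+v)\le R+4\Delta$ for every vote $v$.

Let $Z_j$ be $Y_j$ without one of its added votes from outside $P$. Then $D_a(j+1)-D_a(j)=\mathbb E[\partial_{ab}d_a(Z_j)\mid w]$, and likewise for $b$. If $g(j+1)\ne g(j)$, then $D_a(j)$ and $D_b(j)$ are at most $R+2\Delta+1$. In that case $a,b\in A(Z_j)$ except with conditional probability $O(m^{-7})$. Hence
$$|g(j+1)-g(j)|\le\frac1\Delta\Big(\mathbb E[H_{ab}(Z_j)\mid w]+O(m^{-7})\Big),\tag{9}$$
where
$$H_{ab}=\mathbf 1[a,b\in A]\,\big(|\partial_{ab}d_a|+|\partial_{ab}d_b|\big).$$
In the window, $\beta(j)$ is at most twice the mass of $j$ under $\mathrm{Bin}(N'-1,\eta)$. So $\sum_j\beta(j)\,\mathbb EH_{ab}(Z_j)\le2\,\mathbb EH_{ab}(X_{N'-1})$.

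For fixed $Z$ and $a$, the function $v\mapsto d_a(Z+v)$ has variance at most $1/4$. Bessel's inequality for the independent events $P_{ab}$ gives $\sum_b(\partial_{ab}d_a)^2\le1/\eta$. Similarly, $\sum_a(\partial_{ab}d_b)^2\le1/\eta$. By Cauchy–Schwarz,
$$\sum_{a\ne b}H_{ab}\le2|A|^{3/2}/\sqrt\eta .$$

Now sum (7)–(9) over all pairs. The result is
$$\mathbb E[\nu_R(\nu_R-1)]\le O\Big(\frac{\sqrt n}{\Delta\sqrt\eta}\Big)\,\mathbb E\nu_{R+4\Delta}^{3/2}+O(\Lambda m^{-5}).$$
The lemma follows because $\sqrt n/(\Delta\sqrt\eta)=\Lambda^{0.965}$. ∎

*Proof of Theorem 2.* Suppose the bound fails. By Lemma 7,
$$\sum_{a\in L}p_a(N)\ge\Lambda^{-1/7}-O(\Lambda^{-0.44/3})-1/m\ge1/\Lambda .$$
Put $Q_j=\mathbb E\nu_{t/8+4j\Delta}^2$. Lemma 8 gives $\mathbb E\nu_{t/8}\ge\Lambda^{10}$, so $Q_0\ge\Lambda^{20}$.

For $j\le\Lambda^{0.01}/40$, Lemma 10 and Jensen's inequality give $Q_j-\sqrt{Q_j}\le\Lambda Q_{j+1}^{3/4}+1$. Therefore
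$$Q_{j+1}\ge\big(Q_j/(2\Lambda)\big)^{4/3}\ge Q_j^{1.2}.$$
After $O(\ln\Lambda)$ steps we have $Q_j>m^2$. This is impossible, because there are only $m$ candidates. ∎

**Corollary 1.** *Let $m\ge m_0$, and let $r$ be any rule that is invariant under permuting some set of at least $(\ln m)^6$ voters. Let these voters vote independently and uniformly, and fix all other votes arbitrarily. Define front-runners with respect to this distribution. Then, with probability at least $1-(\ln m)^{-1/7}$, a front-runner wins or there is a frugal bribery among these voters alone.*

*Proof.* Fixing the other votes leaves an anonymous rule, to which Theorem 2 applies. ∎

## 5 Conclusion and Future Work

Under impartial culture and with a fixed set of candidates, every rule that is far from trivial can be frugally bribed in a constant fraction of elections. A polynomial time briber achieves this, so computational hardness cannot remove the risk. Anonymous rules with very many candidates and enough voters resist almost only when one of a few predetermined candidates wins. We have not optimized $K$ or $m_0$, and our value of $m_0$ is far beyond any real election.

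Several questions remain open:

- Can the dependence on $m$ in Theorem 1 be removed?
- Does Theorem 2 hold for all rules in which every voter has small influence?
- Can the briberies in Theorem 2 be found in polynomial time?
- Does Theorem 1 extend to other distributions of votes?

## References

[1] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] É. de Panafieu, F. Durand and G. Perarnau. Super Condorcet winners and limit coalitional manipulability of IRV. arXiv:2605.23742, 2026.

[4] P. Dey, N. Misra and Y. Narahari. Frugal bribery in voting. arXiv:1504.08248, 2015.

[5] O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.

[6] P. Faliszewski, E. Hemaspaandra and L. A. Hemaspaandra. How hard is bribery in elections? *J. Artif. Intell. Res.*, 2009.

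[7] E. Friedgut, G. Kalai, N. Keller and N. Nisan. A quantitative version of the Gibbard–Satterthwaite theorem for three alternatives. *SIAM J. Comput.*, 2011.

[8] A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica*, 1973.

[9] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[10] M. Isaksson, G. Kindler and E. Mossel. The geometry of manipulation: a quantitative proof of the Gibbard–Satterthwaite theorem. *Combinatorica*, 2012.

[11] D. Karabekyan and A. Karpov. Is instant-runoff voting optimal against coalitional manipulation? arXiv:2612.50400, 2026.

[12] N. Keller. A tight quantitative version of Arrow's impossibility theorem. *J. Eur. Math. Soc.*, 2012.

[13] K. H. Kim and F. W. Roush. Statistical manipulability of social choice functions. *Group Decis. Negot.*, 1996.

[14] D. Lepelley and F. Valognes. On the Kim and Roush voting procedure. *Group Decis. Negot.*, 1999.

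[15] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 1996.

[16] E. Mossel. A quantitative Arrow theorem. *Probab. Theory Related Fields*, 2012. arXiv:0903.2574.

[17] E. Mossel, A. D. Procaccia and M. Z. Rácz. A smooth transition from powerlessness to absolute power. *J. Artif. Intell. Res.*, 2013.

[18] E. Mossel and M. Z. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica*, 2015. arXiv:1110.5888.

[19] E. Muller and M. A. Satterthwaite. The equivalence of strong positive association and strategy-proofness. *J. Econom. Theory*, 1977.

[20] M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *J. Econom. Theory*, 1975.

[21] L. Xia. The impact of a coalition: assessing the likelihood of voter influence in large elections. arXiv:2202.06411, 2022.
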